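# A Short Proof of the Posterior Density Formula in Nonparametric Bayesian Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Shi, Yang, Chi, Bingham, Butler, Estep, and Wang expresses the posterior density for a computer model through a surface integral over the contours of the model. We give a short, self-contained proof. Locally, the model is a linear map composed with a map that nearly preserves distances. Comparing the two contour by contour reduces the theorem to Tonelli's Theorem and settles measurability at the same time. The argument needs no charts, no nonlinear change of variables, and no appeal to the coarea formula or the Disintegration Theorem. It extends to models that are only differentiable almost everywhere. We also identify the exact condition on null sets under which the theorem holds.

## 1. Introduction

A ***computer model*** is a map $Q$ that sends the physical parameters $\lambda$ of a system to an observable quantity $q$. When the parameters change from one trial to the next, the observations have a probability distribution. The ***calibration problem*** asks for a distribution of parameters that reproduces it.

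### 1.1. Priors, contours, and the posterior

The data determine how probability is shared among the level sets of $Q$, which are called ***generalized contours***. They say nothing about how it is spread along any one contour. In the Bayesian method of Shi et al. [13], a prior supplies the missing information.

The main result of that paper, [13, Theorem 3.5], states that the resulting posterior has a density. It equals the prior density, multiplied by the density of the data and divided by an explicit integral over the contour.

### 1.2. Overview of the results

We reprove this theorem from the mean value inequality, basic Lebesgue integration, and two elementary properties of Hausdorff measure. A single comparison with linear models shows that the contour integrals are measurable and that they add up to Lebesgue measure. Normalizing them produces the conditional probabilities, and the density formula follows.

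The same argument works when $Q$ is only differentiable a.e. We also show that a convention about null sets, used tacitly in [13], can be weakened to a necessary and sufficient condition but cannot be dropped.

### 1.3. Related research

**Statistically-oriented approaches.** Replacing a marginal distribution while keeping the conditionals is Jeffrey's rule [6]. Butler, Jakeman, and Wildey [2] obtain the ratio form of the posterior from the Disintegration Theorem [3], with the denominator given abstractly as a push-forward density. Our final reweighting step is the one in [2, 13]. Marcy and Morrison [9] derive the ratio by changes of variables. The surface integral formula for conditional densities appears in [5, 12], where the coarea formula is quoted, and is derived by differential geometry in [4]. Stability of the posterior is studied in [2, 11].

**Approaches using charts.** The substance of the theorem is the evaluation of the denominator, which is a case of Federer's coarea formula [7, 8]. The proof in [13, Sec. B.2] follows the usual route for submersions, see also [10, 14]. One parametrizes the contours by the Implicit Function Theorem, applies the nonlinear change of variables theorem, and converts the area element by a determinant identity. None of these three steps occurs below.

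**Approaches using distances.** The closest earlier argument is the proof of the coarea formula by Berzin, Latour, and León [1, Sec. 2.3], who follow lecture notes of Weizsäcker and Geißler. The linear computation (A.1) and the nearly isometric map (A.2) are theirs, the latter up to a translation. They estimate integrated contour measures on small balls within a compact set. This requires a separate estimate for null sets, which they obtain from the isodiametric inequality.

Our simplification is to make the comparison at every value of $q$, on the pieces of an exact Borel partition of the regular set. No null set is left over, so the separate estimate and the reduction to compact sets disappear. The comparison also exhibits the contour integral as a pointwise limit of Borel functions, which removes the measurability lemma needed in [7, 12]. Partitioning into nearly linear Borel pieces is itself a device of Federer [8, 3.2.2].

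### 1.4. Outline

Sec. 2 fixes the setting and Sec. 3 states the results. Sec. 4 contains two examples and Sec. 5 concludes. The proofs are in Appendix A.

## 2. Formulation of the calibration problem

### 2.1. The model and the data

Assumptions 2.1–2.4 below correspond to Assumptions 2.1, 3.1, 3.3, and 3.4 of [13]. We omit the conditions that $\Lambda$ be compact, be the closure of its interior, and have a null boundary, since the proof does not use them.

**Assumption 2.1.** The parameter space $\Lambda\subset\mathbb R^n$ is a bounded Borel set, and $Q:\Lambda\to\mathbb R^m$ is a Borel map with range $\mathcal D$, where $1\le m\le n$.

We write $\mathcal B_\Lambda$ for the Borel subsets of $\Lambda$, and $\mu$, $\mu_\Lambda$, $\mu_{\mathcal D}$ for Lebesgue measure on $\mathbb R^n$, $\Lambda$, $\mathcal D$. The ***push-forward*** of a measure $\Psi$ on $\Lambda$ is $Q\Psi=\Psi\circ Q^{-1}$. Measures on $\mathcal D$ are regarded as Borel measures on $\mathbb R^m$, and all densities are taken to be Borel.

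**Assumption 2.2.** $Q$ is continuously differentiable a.e. on an open set $U_\Lambda\supset\Lambda$. Its Jacobian matrix $J_Q$ has rank $m$ outside finitely many $C^1$ manifolds of dimension less than $n$.

The ***regular set*** $R$ consists of the points of $\Lambda$ near which $Q$ is $C^1$ with Jacobian of rank $m$. It is relatively open in $\Lambda$. We use Assumption 2.2 only in the form $\mu(\Lambda\setminus R)=0$. Theorem 3.4 covers weaker readings of "continuously differentiable a.e."

**Assumption 2.3.** The distribution $P_{\mathcal D}$ of the observations has a Lebesgue density $\rho_{\mathcal D}$.

A ***solution*** of the calibration problem is a probability measure $P_\Lambda$ on $\Lambda$ with $QP_\Lambda=P_{\mathcal D}$.

### 2.2. Disintegration and the Bayesian solution

A ***disintegration*** of a finite measure $\Psi$ on $\Lambda$ is a family of probability measures $\Psi_N(\cdot|q)$, measurable in $q$, such that
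$$
\Psi_N(Q^{-1}(q)|q)=1\quad Q\Psi\text{-a.e.},\qquad \Psi(A)=\int\Psi_N(A|q)\,d(Q\Psi)(q),\quad A\in\mathcal B_\Lambda. \tag{2.1}
$$
If a ***prior*** $P_{\mathrm p}$ has disintegration $P_{\mathrm p,N}$, the corresponding ***posterior*** is
$$
P_\Lambda(A)=\int P_{\mathrm p,N}(A|q)\,dP_{\mathcal D}(q). \tag{2.2}
$$
Set $\tilde\mu_{\mathcal D}=Q\mu_\Lambda$, and let $\mu_N$ be a disintegration of $\mu_\Lambda$. Both disintegrations are constructed in the proof.

**Assumption 2.4.** The prior has a density $\rho_{\mathrm p}$ with respect to $\mu_\Lambda$, and $\mu_N(\rho_{\mathrm p}=0\,|\,q)\ne1$ for almost all $q\in\mathcal D$.

The family $\mu_N$ is determined only up to $\tilde\mu_{\mathcal D}$-null sets, so "almost all" requires a convention. In [13], $\mu_{\mathcal D}$ and $\tilde\mu_{\mathcal D}$ are treated as having the same null sets, tacitly in Sec. B.2 and explicitly in Sec. B.6. We need less. We require Assumption 2.4 only for $\tilde\mu_{\mathcal D}$-almost all $q$, and we retain only the following consequence of that convention:
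$$
P_{\mathcal D}\ll\tilde\mu_{\mathcal D}. \tag{2.3}
$$
This compatibility condition also appears in [2, Sec. 2.2].

## 3. Properties of the posterior

### 3.1. Measures on the generalized contours

Let $\mathcal H^d$ denote $d$-dimensional Hausdorff measure on $\mathbb R^n$, scaled so that a unit $d$-cube has measure one. For $d=0$ it is counting measure. We use two properties of this Borel measure [7, Ch. 2].

- **(H1)** On each $d$-dimensional affine subspace, $\mathcal H^d$ is Lebesgue measure. In particular, $\mathcal H^n=\mu$.
- **(H2)** If $F$ is $t$-Lipschitz on $A$, then $\mathcal H^d(F(A))\le t^d\,\mathcal H^d(A)$.

With this scaling, (H1) follows from translation invariance. Property (H2) is immediate from the definition of $\mathcal H^d$ by diameters of covering sets.

Put $k=n-m$. As in [13, Sec. 3.1], contour integrals are taken over the regular points of the contour, with $ds=d\mathcal H^k$. Remark A.1 shows that defining $ds$ by parametrizations makes no difference. For an $m\times n$ matrix $L$, write $j(L)=\sqrt{\det(LL^\top)}$. The ***contour measure*** at $q\in\mathbb R^m$ is
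$$
\kappa_q(A)=\int_{A\cap R\cap Q^{-1}(q)}\frac{ds}{j(J_Q)},\qquad A\in\mathcal B_\Lambda .
$$
The following case of the coarea formula is proved in Sec. A.1.

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold. For each $A\in\mathcal B_\Lambda$, the function $q\mapsto\kappa_q(A)$ is Borel and has integral $\mu(A)$. Consequently, for Borel functions $f,g\ge0$,*
$$
\int_\Lambda g(Q(\lambda))\,f(\lambda)\,d\mu_\Lambda=\int_{\mathbb R^m}g(q)\left(\int f\,d\kappa_q\right)dq. \tag{3.1}
$$

### 3.2. The posterior density

The main theorem is proved in Sec. A.2.

**Theorem 3.2.** *Let Assumptions 2.1–2.4 hold. Under (2.3), the posterior exists, does not depend on the disintegration chosen, and solves the calibration problem. It has the density*
$$
\rho_\Lambda(\lambda)=\rho_{\mathcal D}(Q(\lambda))\,\frac{\rho_{\mathrm p}(\lambda)}{\tilde\rho_{\mathrm p,\mathcal D}(Q(\lambda))}\qquad\mu_\Lambda\text{-a.e.}, \tag{3.2}
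$$
*where*
$$
\tilde\rho_{\mathrm p,\mathcal D}(q)=\int\rho_{\mathrm p}\,d\kappa_q=\int_{Q^{-1}(q)}\frac{\rho_{\mathrm p}}{\sqrt{\det(J_QJ_Q^\top)}}\,ds. \tag{3.3}
$$
*If (2.3) fails, no solution of the calibration problem has a density with respect to $\mu_\Lambda$.*

Thus we obtain the conclusion of [13, Theorem 3.5] in every case in which it is true.

**Remark 3.3.** Condition (2.3) holds whenever the data are generated by a distribution on $\Lambda$ that has a density.

It also follows from Assumption 2.4 itself if that assumption is read as a property of the prior. By this we mean that it holds for $\mu_{\mathcal D}$-almost all $q$, whichever version of $\rho_{\mathrm p}$ is used, with every $\mu_N(\cdot|q)$ concentrated on its contour. Indeed, suppose $Z\subset\mathcal D$ and $\tilde\mu_{\mathcal D}(Z)=0$. Some version of $\rho_{\mathrm p}$ vanishes on $Q^{-1}(Z)$. For that version $\mu_N(\rho_{\mathrm p}=0|q)=1$ on $Z$, so $\mu_{\mathcal D}(Z)=0$ and hence $P_{\mathcal D}(Z)=0$.

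### 3.3. Models with less smoothness

Because the proof uses no charts, continuity of the derivative is inessential. The next result is proved in Sec. A.3.

**Theorem 3.4.** *Replace Assumption 2.2 by the assumption that $Q:U_\Lambda\to\mathbb R^m$ is differentiable, with Jacobian of rank $m$, at almost every point of $\Lambda$. Let $R$ be the set of all such points. Then Theorems 3.1 and 3.2 remain true.*

## 4. Examples

**Example 4.1.** Consider the exponential decay model $Q(\lambda)=\lambda_1e^{-T\lambda_2}$ on $[0,1]^2$ from [13], with the uniform prior. Along the contour $\lambda_1=qe^{T\lambda_2}$,
$$
ds=\sqrt{1+T^2\lambda_1^2}\,d\lambda_2,\qquad j(J_Q)=e^{-T\lambda_2}\sqrt{1+T^2\lambda_1^2}.
$$
Hence $d\kappa_q=e^{T\lambda_2}\,d\lambda_2$, and
$$
\tilde\rho_{\mathrm p,\mathcal D}(q)=\frac{\min(e^T,1/q)-1}{T},\qquad 0<q<1.
$$
This is also the density of $\tilde\mu_{\mathcal D}$. It is positive, so (2.3) and (3.2) hold for every data density on $[0,1]$.

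**Example 4.2.** Condition (2.3) cannot simply be omitted. Let $C\subset[0,1]$ be a closed, nowhere dense set of positive length that contains $0$ and $1$. Put
$$
\Lambda=\{(x,y):0\le x\le1,\ 0\le y\le\operatorname{dist}(x,C)\},\qquad Q(x,y)=x.
$$
The set $\Lambda$ is compact and is the closure of its interior. Its boundary lies in two graphs of continuous functions and is therefore null.

Take $\rho_{\mathrm p}$ constant, so that $\{\rho_{\mathrm p}=0\}$ is empty. Generate the data from the uniform distribution on $[0,1]\times\{0\}$, so that $P_{\mathcal D}$ is uniform on $\mathcal D=[0,1]$. Read literally and for this one version of $\rho_{\mathrm p}$, all four assumptions of [13, Theorem 3.5] hold. However, every solution gives the null set $Q^{-1}(C)=C\times\{0\}$ the positive mass $P_{\mathcal D}(C)$, so no solution has a density.

## 5. Conclusion

The posterior density formula follows from the linear case and the fact that maps which nearly preserve distances nearly preserve measure in every dimension. The argument constructs the required conditional probabilities along the way. It uses no regularity of the boundary of $\Lambda$, and it asks of the model only a derivative of full rank almost everywhere.

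## References

[1] C. Berzin, A. Latour, and J. R. León, *Kac-Rice formula: A contemporary overview of the main results and applications*, arXiv:2205.08742, 2022.

[2] T. Butler, J. Jakeman, and T. Wildey, *Combining push-forward measures and Bayes' rule to construct consistent solutions to stochastic inverse problems*, SIAM J. Sci. Comput., 40 (2018), pp. A984–A1011. Section numbers refer to the preprint arXiv:1704.00680.

[3] J. T. Chang and D. Pollard, *Conditioning as disintegration*, Statist. Neerlandica, 51 (1997), pp. 287–317.

[4] N. Da Costa, M. Pförtner, and J. Cockayne, *Constructive disintegration and conditional modes*, arXiv:2508.00617, 2025.

[5] P. Diaconis, S. Holmes, and M. Shahshahani, *Sampling from a manifold*, IMS Collections, 10 (2013), pp. 102–125.

[6] P. Diaconis and S. L. Zabell, *Updating subjective probability*, J. Amer. Statist. Assoc., 77 (1982), pp. 822–830.

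[7] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

[8] H. Federer, *Geometric Measure Theory*, Springer, 1969.

[9] P. W. Marcy and R. E. Morrison, *"Stochastic inverse problems" and changes-of-variables*, arXiv:2211.15730, 2022.

[10] L. I. Nicolaescu, *The co-area formula*, lecture notes, University of Notre Dame.

[11] A. Prasadan, D. Estep, and D. Bingham, *Continuity of the solution of a non-parametric Bayesian statistical calibration procedure*, arXiv:2603.20665, 2026.

[12] F. A. Saad, *Bayes rule for conditioning probabilistic programs*, arXiv:2610.10792, 2026.

[13] H. Shi, L. Yang, J. Chi, D. Bingham, T. Butler, D. Estep, and H. Wang, *Nonparametric Bayesian calibration of computer models*, arXiv:2509.22597, 2025.

[14] S. Yamagami, *An elementary but logical approach to integration*, arXiv:2212.12566.

## Appendix A. Proofs

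### A.1. Proof of Theorem 3.1

*Step 1: linear models.* Let $L$ be an $m\times n$ matrix of rank $m$. In suitable orthonormal coordinates $(u,v)\in\mathbb R^m\times\mathbb R^k$, we have $L(u,v)=Su$ with $|\det S|=j(L)$. Let $E\subset\mathbb R^n$ be Borel. By (H1), Tonelli's Theorem, and the linear substitution $q=Su$,
$$
\int_{\mathbb R^m}\frac{\mathcal H^k(E\cap L^{-1}(q))}{j(L)}\,dq=\mu(E), \tag{A.1}
$$
and the integrand is Borel.

*Step 2: local comparison.* Fix $t>1$, and write $\alpha\sim_r\beta$ when $t^{-r}\beta\le\alpha\le t^r\beta$. For $a\in R$, put $L=J_Q(a)$, $L^+=L^\top(LL^\top)^{-1}$, and
$$
F(\lambda)=\lambda+L^+\big(Q(\lambda)-L\lambda\big). \tag{A.2}
$$
Then $LF=Q$ and $J_F(a)=I$. By the mean value inequality, $F-\mathrm{id}$ is $(1-1/t)$-Lipschitz on a small closed ball $B$ centered at $a$. Since $2-1/t\le t$ and $J_Q$ is continuous, we may choose $B$ so that
$$
LF=Q,\qquad |F(x)-F(y)|\sim_1|x-y|,\qquad j(J_Q(x))\sim_1j(L)\qquad(x,y\in B). \tag{A.3}
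$$
In particular, $F$ is a homeomorphism of $B$ onto a compact set, so it maps Borel subsets of $B$ to Borel sets.

*Step 3: summation.* Countably many of these balls $B_i$, with associated $L_i$ and $F_i$, cover $R$. Split $A\cap R$ into disjoint Borel sets $A_i\subset B_i$. Since $L_iF_i=Q$, the map $F_i$ carries $A_i\cap Q^{-1}(q)$ onto $F_i(A_i)\cap L_i^{-1}(q)$. Applying (H2) to $F_i$ and its inverse and using (A.3), we obtain for every $q$
$$
\kappa_q(A)\ \sim_{k+1}\ h_t(q):=\sum_i\frac{\mathcal H^k\big(F_i(A_i)\cap L_i^{-1}(q)\big)}{j(L_i)}. \tag{A.4}
$$
The function $h_t$ is Borel by Step 1. By (A.1), and by (H2) with $d=n$,
$$
\int h_t\,dq=\sum_i\mu(F_i(A_i))\ \sim_n\ \sum_i\mu(A_i)=\mu(A). \tag{A.5}
$$

Let $t\downarrow1$ along a sequence. By (A.4), $\kappa_q(A)$ is the pointwise limit of $h_t(q)$ in $[0,\infty]$, so it is Borel in $q$. By (A.4) and (A.5), its integral is within a factor $t^{n+k+1}$ of $\mu(A)$ for every $t>1$, so it equals $\mu(A)$.

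Linearity and monotone convergence give (3.1) for $g=1$. For general $g$, replace $f$ by $(g\circ Q)f$ and note that $Q=q$ holds $\kappa_q$-a.e. ∎

**Remark A.1.** The proof also applies if $ds$ is defined by parametrizations. The Inverse Function Theorem, which that definition already requires, shows that $F_i^{-1}$ restricted to the plane $L_i^{-1}(q)$ parametrizes the contour inside $B_i$. By (A.3), its derivative has singular values in $[1/t,t]$, so its area element lies in $[t^{-k},t^k]$. Choosing each $A_i$ in the interior of $B_i$, we again get (A.4). Both definitions therefore give $\kappa_q(A)=\lim h_t(q)$.

### A.2. Proof of Theorem 3.2

Let $d\Psi=\rho\,d\mu_\Lambda$ be a finite measure, and put $\tilde\rho(q)=\int\rho\,d\kappa_q$. By (3.1), $Q\Psi$ has density $\tilde\rho$, so $0<\tilde\rho<\infty$ holds $Q\Psi$-a.e. By (3.1) again,
$$
\Psi_N(A|q)=\frac1{\tilde\rho(q)}\int_A\rho\,d\kappa_q \tag{A.6}
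$$
defines a disintegration of $\Psi$, where we use a fixed point mass for the exceptional $q$. By (2.1), every disintegration satisfies
$$
\int_C\Psi_N(A|q)\,d(Q\Psi)=\Psi(A\cap Q^{-1}(C))
$$
for all Borel $C$. Hence, for each $A$, every disintegration agrees with (A.6) $Q\Psi$-a.e.

First take $\rho=1$. By (A.6), Assumption 2.4 says that $\kappa_q(\rho_{\mathrm p}>0)>0$, that is, $\tilde\rho_{\mathrm p,\mathcal D}(q)>0$, for $\tilde\mu_{\mathcal D}$-almost all $q$. Also, $\tilde\rho_{\mathrm p,\mathcal D}$ has integral one and $\tilde\mu_{\mathcal D}$ has a density. Therefore
$$
0<\tilde\rho_{\mathrm p,\mathcal D}<\infty
$$
holds $\tilde\mu_{\mathcal D}$-a.e., and by (2.3) it holds $P_{\mathcal D}$-a.e. Set $w=\rho_{\mathcal D}/\tilde\rho_{\mathrm p,\mathcal D}$ where these inequalities hold, and $w=0$ elsewhere. Then
$$
dP_{\mathcal D}=w\,\tilde\rho_{\mathrm p,\mathcal D}\,dq=w\,d(QP_{\mathrm p}).
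$$

Now take $\rho=\rho_{\mathrm p}$. For any disintegration of the prior, (2.2), (A.6), and (3.1) give
$$
P_\Lambda(A)=\int w(q)\left(\int_A\rho_{\mathrm p}\,d\kappa_q\right)dq=\int_Aw(Q(\lambda))\,\rho_{\mathrm p}(\lambda)\,d\mu_\Lambda .
$$
This is (3.2). Choosing $A=Q^{-1}(C)$ gives $QP_\Lambda=P_{\mathcal D}$.

Finally, if any solution $P$ satisfies $P\ll\mu_\Lambda$, then $P_{\mathcal D}=QP\ll Q\mu_\Lambda$, which is (2.3). ∎

### A.3. Proof of Theorem 3.4

We must check that $R$ and $J_Q$ are Borel, and find substitutes for the balls of Step 2. Let $B\subset U_\Lambda$ be an open ball with rational center and radius, let $L$ be a rational $m\times n$ matrix, and let $\delta>0$ be rational. Define
$$
E(B,L,\delta)=\{x\in B:\ |Q(y)-Q(x)-L(y-x)|\le\delta|y-x|\ \text{ for all }y\in B\}.
$$
Suppose points $x_i$ of this set converge to $x\in B$. Taking $y=x$ shows that $Q(x_i)\to Q(x)$, so the defining inequality passes to the limit. The set is therefore closed in $B$, and hence $\sigma$-compact.

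The set where $Q$ is differentiable equals $\bigcap_\delta\bigcup_{B,L}E(B,L,\delta)$. One inclusion follows from the definition of the derivative. For the other, matrices $L,L'$ that serve at the same point for $\delta,\delta'$ satisfy $\|L-L'\|\le\delta+\delta'$. They therefore converge as $\delta\to0$, and the limit is the derivative.

At points of differentiability in $E(B,L,\delta)$ we have $\|J_Q-L\|\le\delta$. Thus $J_Q$ is a uniform limit of countably valued Borel functions, and both $J_Q$ and $R$ are Borel.

Given $t>1$, keep only the triples for which $L$ has rank $m$ and
$$
\delta\|L^+\|\le1-1/t,\qquad j(M)\sim_1j(L)\ \text{ whenever }\|M-L\|\le\delta .
$$
The corresponding sets cover $R$. Indeed, for $a\in R$ these conditions hold for all $(L,\delta)$ close enough to $(J_Q(a),0)$. Choose such a rational pair with $\|L-J_Q(a)\|<\delta/2$, and then a sufficiently small $B$ containing $a$.

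On each retained set $E$, the map $F$ of (A.2) has $F-\mathrm{id}$ Lipschitz with constant $1-1/t$, so (A.3) holds on $E\cap R$. Moreover, $F$ is a homeomorphism of $E$ onto a $\sigma$-compact set, so it maps Borel subsets of $E$ to Borel sets. Step 3 and Sec. A.2 now apply with these sets in place of the balls $B_i$. ∎
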